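# Combinatorial Dimension and Gaussian Approximation in Finite-Dimensional Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a compact convex symmetric set in a $d$-dimensional normed space. We ask how closely, in expected norm, a sum of i.i.d. centered random vectors in $T$ can be coupled with the gaussian vector of the same covariance. Let $v(t)$ be the combinatorial dimension of the dual ball on $T$. We show that the worst error, over all distributions and all numbers of summands, is at least $c\sup_t t\,v(t)$, and for every $p>1$ at most $C_p\,d\sup_t t\,(v(t)/d)^{1/p}$. In particular, a normalized sum of $n$ i.i.d. centered vectors in $[-1,1]^d$ can be coupled with its gaussian limit with expected error $C\sqrt{d/n}$ in the maximum norm. This is optimal for $n\ge d$. For $m\times m$ contractions in the operator norm, the optimal order is $m/\sqrt n$ for $n\ge m^2$.

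## 1 Introduction

Mendelson and Vershynin [18] attached to a convex set $K\subset\mathbb R^n$ the number $\mathrm{VC}(K,t)$, the largest dimension of a coordinate projection of $K$ that contains a coordinate cube of side $t$. They showed that it controls the entropy and the gaussian average of $K$. They also obtained a uniform central limit theorem for function classes whose fat-shattering dimension grows a little more slowly than $t^{-2}$. Sharp forms of these results followed in [19, 25].

By Dvoretzky's theorem, the unit ball of an infinite-dimensional normed space is never in this range. For convex bodies, the central limit theorem is therefore a finite-dimensional and quantitative matter. It holds at the rate $n^{-1/2}$, and one wants to know how the constant depends on the body. We show that the parameter of [18] governs this constant as well.

Let $X$ be a real normed space of dimension $d$, and let $T\subset X$ be compact, convex and symmetric. For two random vectors, put $\mathcal W(Y,Z)=\inf\mathbb E\|Y-Z\|$, where the infimum is over all couplings. Define
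$$\beta(T,X)=\sup\ \mathcal W(\xi_1+\dots+\xi_n,\sqrt n\,G).$$
The supremum is over all $n$ and all i.i.d. centered $\xi_i\in T$, and $G$ is the centered gaussian vector with the covariance of $\xi_1$. Thus $\beta(T,X)$ is the best constant in front of $n^{-1/2}$ for normalized sums.

Let $v(t)$ be the largest $k$ for which some $x_1,\dots,x_k\in T$ satisfy
$$\Big\|\sum_{i\le k}a_ix_i\Big\|\ge t\sum_{i\le k}|a_i|\qquad\text{for all }a\in\mathbb R^k. \tag{1}$$
This is the fat-shattering dimension of the dual ball, viewed as a class of functions on $T$ (see [17]). By the Hahn–Banach theorem it is also the largest value of $\mathrm{VC}(K(x),2t)$ over finite sequences $x=(x_i)$ in $T$, where $K(x)=\{(f(x_i))_i:f\in B_{X^*}\}$.

**Theorem 1.** *There is an absolute constant $c>0$, and for every $p>1$ a constant $C_p$, such that for all $X$ and $T$ as above,*
$$c\,\sup_{t>0}\,t\,v(t)\ \le\ \beta(T,X)\ \le\ C_p\,d\,\sup_{t>0}\,t\Big(\frac{v(t)}d\Big)^{1/p}. \tag{2}$$
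*The lower bound holds for each fixed number of summands $n\ge d$.*

The two sides of (2) always differ by a factor of at most $C_\varepsilon d^\varepsilon$, for every $\varepsilon>0$. One cannot take $p=1$ (see Section 6). For polynomial growth, however, nothing is lost.

**Theorem 2.** *Let $X$ be a normed space of any dimension, and let $T\subset X$ be closed, bounded, convex and symmetric. Put $\beta_d=\sup\{\beta(T\cap E,E):E\subset X,\ \dim E\le d\}$. For every $0<\alpha<1$,*
$$c\,\sup_{t>0}t\,v(t)^{1-\alpha}\le\sup_{d\ge1}d^{-\alpha}\beta_d\le C_\alpha\sup_{t>0}t\,v(t)^{1-\alpha}.$$

For the classical spaces, Theorem 1 gives the exact order.

**Theorem 3.** *Up to absolute constants,*
$$\beta(B_q^d,\ell_q^d)\asymp d^{\max(1/q,\,1/2)}\quad(1\le q\le\infty),\qquad\beta(B_{M_m},M_m)\asymp m,$$
*where $M_m$ is the space of real $m\times m$ matrices with the operator norm.*

In particular, i.i.d. centered vectors in $[-1,1]^d$ admit a coupling with
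$$\mathbb E\Big\|\frac1{\sqrt n}\sum_{i\le n}\xi_i-G\Big\|_\infty\le C\sqrt{\frac dn}. \tag{3}$$
There is no assumption on the covariance, and no logarithm of $d$ or of $n$. The worst-case error tends to zero if and only if $d/n\to0$. An error with $d$ independent gaussian coordinates would cost an additional factor $\sqrt{\log d}$. In this sense (3) is a counterpart of Spencer's "six standard deviations" theorem [26] for the central limit theorem.

The closest earlier results concern the Euclidean norm, beginning with Yurinskii [27]. For summands of Euclidean norm at most $R$, Zhai [28] proved the rate $R\sqrt{d/n}\,\log n$, and showed by a lattice argument that $R\sqrt{d/n}$ cannot be improved. The logarithm was reduced in [11] and removed in the isotropic case in [4]; see also [12]. For the cube, these Euclidean rates give at best $d/\sqrt n$. Recent refinements of Yurinskii's coupling, and coordinatewise Wasserstein bounds, are in [6, 24]. We know of no earlier bound of the order (3), and of no analogue of (2) for general norms.

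Probabilities of rectangles can be approximated in much higher dimensions [9], but our lower bound rules out a coupling in that range. Couplings for function classes are studied in [3] and the references there. Their connection with discrepancy, on the side of lower bounds, goes back to Beck [1].

The proof of Theorem 1 has two parts. The first bounds the Rademacher average of the diagonals of averaged Hessians of Lipschitz functions. We run the gradient as a martingale in $K(x)$, and use the $B_\infty^n$-entropy bound of [18] to show that its large increments lie close to a small family of subspaces. The second part reduces any number of summands to about $d$ vectors.

We borrow several ideas:

- the degrees of freedom of a convex projection and their relation to localized averages [8, 20];
- Pisier's estimate of the first gaussian chaos [21];
- analytic cut-offs in the spirit of Bourgain and Pisier [5, 22];
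- dyadic splitting [13], Stein kernels [7] and the matching of third moments [29].

The partition theorem of Marcus, Spielman and Srivastava [16] is used in the reduction.

Section 2 derives the consequences of the entropy bound that we need. Section 3 contains the estimate for Hessians. Section 4 treats Poisson sums, and Section 5 deduces Theorems 1 and 2. Theorem 3 is proved in Section 6.

The letters $C,c$ denote positive constants whose values may vary. In Sections 2–5 they may depend on the exponents involved, but never on $n$, $d$ or the sets.

## 2 Entropy and localized gaussian averages

In this section and the next, $K\subset\mathbb R^n$ is compact, convex and symmetric. The inner product $\langle x,y\rangle=n^{-1}\sum x_iy_i$ and the norms $\|x\|_r$ are normalized. So are the trace, with $\operatorname{tr}I=1$, and the Schatten norms $\|M\|_r=(\operatorname{tr}|M|^r)^{1/r}$. The operator norm is $\|M\|$.

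Gradients and Hessians consist of ordinary partial derivatives. The vector $g$ has independent standard gaussian coordinates, and $P_\tau$ is the coordinate projection onto $\mathbb R^\tau$. We write $N_2(K,t)$ and $N_\infty(K,t)$ for covering numbers in $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

We use the following case of [18, Theorems 1 and 2]. If $K\subset B_\infty^n$ and $v=\mathrm{VC}(K,c)$, then
$$\log N_\infty(K,1/4)\le Cv\log^2(8n/v). \tag{4}$$

**Lemma 1.** *Let $1<p'<p<2$. If $\mathrm{VC}(K,t)\le nt^{-p}$ for all $t>0$, then $\log N_\infty(K,t)\le Cnt^{-p'}$ for all $t>0$.*

**Proof.** The part of $K$ inside a cube of radius $2t$ lies in a translate of $2K\cap4tB_\infty^n$. Apply (4) to $(2t)^{-1}K\cap B_\infty^n$, for which $v\le\min(n,Cnt^{-p})$. It follows that $\log N_\infty(K,t)-\log N_\infty(K,2t)$ is at most $Cn$ for $t\le1$, and at most $Cnt^{-p}\log^2(2t)$ for $t\ge1$. Sum over $t,2t,4t,\dots$. ∎

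For $\sigma>0$, define the localized gaussian average
$$k(K,\sigma)=\sigma^{-2}\,\mathbb E\sup_{u\in2K}\big(2\sigma\langle g,u\rangle-\|u\|_2^2\big).$$

**Lemma 2.** *Let $0<q<2$. If $\log N_2(K,t)\le n(b/t)^q$ for all $t>0$, then $k(K,\sigma)\le C(b/\sigma)^{2q/(q+2)}$.*

**Proof.** Let $Z=\sup\{\langle g,u\rangle:u\in2K,\ \|u\|_2\le r\}$. Dudley's inequality and the equivalence of gaussian moments give $\mathbb EZ^2\le Cb^qr^{2-q}$. By convexity, $\langle g,u\rangle\le Z\max(1,\|u\|_2/r)$ on $2K$. Hence the supremum in the definition of $k$ is at most $r^2+2\sigma^2Z^2/r^2$. Take $r^{2+q}=\sigma^2b^q$. ∎

Let $\pi$ be the Euclidean nearest-point map onto $K$. It is $1$-Lipschitz and is the gradient of a convex function. Therefore the matrices
$$W_\sigma(f)=\mathbb E\nabla\pi(f+\sigma g)=\sigma^{-1}\mathbb E\,\pi(f+\sigma g)g^\top$$
are symmetric and satisfy $0\preceq W_\sigma(f)\preceq I$.

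**Lemma 3.** *Let $f,f'\in K$ and $\sigma>0$.*

*(i) If $\|Z\|\le1$, then $\operatorname{tr}(ZW_\sigma(f)Z^\top)\le k(ZK,\sigma)$.*

*(ii) $\|W_\sigma(f)-W_\sigma(f')\|_2\le\|f-f'\|_2/\sigma$.*

*(iii) Let $w$ be a standard Brownian motion in $\mathbb R^n$, and let $\Phi$ be a $K$-valued martingale with $d\Phi_t=M_t\,dw_t$. Then*
$$\mathbb E\int_0^1\big\|(I-W_\sigma(\Phi_t))^{1/2}M_t\big\|_2^2\,dt\le\sigma^2k(K,\sigma).$$

**Proof.** (i) Write $g=Z^\top g'+g''$, where $g'$ is standard and $g''$ is an independent gaussian vector. Put $u=\pi(f+\sigma g)-\pi(f+\sigma g'')\in2K$. The nearest-point map satisfies $\|\pi a-\pi b\|_2^2\le\langle a-b,\pi a-\pi b\rangle$, so
$$\|Zu\|_2^2\le\|u\|_2^2\le\sigma\langle g',Zu\rangle.$$
Since $\mathbb E(g'\mid g)=Zg$,
$$\sigma^2\operatorname{tr}(ZW_\sigma(f)Z^\top)=\sigma\,\mathbb E\langle g',Zu\rangle\le\mathbb E\big(2\sigma\langle g',Zu\rangle-\|Zu\|_2^2\big)\le\sigma^2k(ZK,\sigma).$$

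(ii) Apply Bessel's inequality to each coordinate of $\pi(f+\sigma g)-\pi(f'+\sigma g)$.

(iii) The smooth function $\Psi(f)=\mathbb E\min_{u\in K}\|f+\sigma g-u\|_2^2$ has Hessian $\frac2n(I-W_\sigma(f))$. For $f\in K$,
$$\sigma^2-\Psi(f)=\mathbb E\sup_{u\in K-f}\big(2\sigma\langle g,u\rangle-\|u\|_2^2\big)\in[0,\sigma^2k(K,\sigma)].$$
By Itô's formula, the expression to be bounded equals $\mathbb E\Psi(\Phi_1)-\mathbb E\Psi(\Phi_0)$. ∎

We now assume that, for some $1<p<2$,
$$\log N_\infty(K,t)\le nt^{-p}\qquad\text{for all }t>0. \tag{5}$$
Put $\kappa=p/(p+2)$, so that $1/3<\kappa<1/2$. By Lemma 2,
$$k(ZP_\tau K,\sigma)\le C(|\tau|/n)^\kappa\sigma^{-2\kappa}\qquad\text{whenever }\|Z\|\le1. \tag{6}$$
The next lemma raises the entropy exponent almost to $2$ by a mild change of the Euclidean structure.

**Lemma 4.** *There is $\gamma\in(0,1]$, depending only on $p$, with the following property. If $K$ satisfies (5), there is a positive definite matrix $B$ such that $\operatorname{tr}B^{-2-2\gamma}\le C_p$ and*
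$$\log N_2(BK,r)\le C_{p,q}\,nr^{-q}\qquad\text{for all }r>0,\ 0<q<2.$$

**Proof.** Since $\kappa>1/3$, we can choose $\theta$ and $\gamma\in(0,1]$ with $1-2\kappa<\theta<\theta(1+\gamma)<\kappa$. Set
$$B=\sum_\sigma\sigma^{-\theta}(I-W_\sigma(0)),\qquad u(g)=\sum_\sigma\sigma^{-\theta}\big(g-\sigma^{-1}\pi(\sigma g)\big),$$
where the sums are over $\sigma=1,2,4,\dots$. By Lemma 3(i) and (6), the proportion of eigenvalues of $B$ below $\sigma^{-\theta}/2$ is at most $2\operatorname{tr}W_\sigma(0)\le C\sigma^{-2\kappa}$. So $B$ is positive definite and $\operatorname{tr}B^{-2-2\gamma}\le C$.

The first chaos of $u$ is $Bg$, and $\mathbb E\|u\|_2^2\le C$. Let $h_K(y)=\sup_{f\in K}\langle y,f\rangle$. For $y=\pi(\sigma g)$ we have
$$0\le h_K(\sigma g-y)=\langle\sigma g-y,y\rangle\le2\sigma\langle g,y\rangle-\|y\|_2^2.$$
Hence $\mathbb Eh_K(u)\le\sum_\sigma\sigma^{1-\theta}k(K,\sigma)\le C$.

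We now follow Pisier [21, Chapter 2]. By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure $\lambda$ on $[-\frac12,\frac12]$, of total variation at most $2m$, such that $\int Q\,d\lambda=Q'(0)$ for all polynomials of degree at most $m$. Put
$$a(g)=\int\mathbb E_{g'}u\big(\rho g+\sqrt{1-\rho^2}\,g'\big)\,d\lambda(\rho).$$
Then $\mathbb Eh_K(a)\le Cm$, and the chaos expansion gives $\mathbb E\|Bg-a\|_2\le Cm2^{-m}$. Taking $m=\lceil\log_2(2t)\rceil$, we obtain
$$\mathbb E\sup\{\langle g,Bf\rangle:f\in2K,\ \|f\|_2\le2t\}\le C\log(2t),\qquad t\ge1.$$

For $r\ge1$, cover $K$ by cubes of radius $t=r^2$, and apply Sudakov's inequality to the image of each piece under $B$. This gives
$$\log N_2(BK,r)\le nr^{-2p}+Cnr^{-2}\log^2(2r).$$
For $r<1$, use $N_2(BK,r)\le(3/r)^nN_2(BK,1)$. ∎

## 3 Rademacher averages of Hessians

Let $\epsilon=(\epsilon_i)$ be independent random signs, and write $\mathcal R(H)=\mathbb E\sup_{h\in H}|\langle\epsilon,h\rangle|$. We call a function *smooth* if its derivatives of all positive orders exist and are bounded. The vector of diagonal entries of $M$ is $\operatorname{diag}M$. Recall that $\|\operatorname{diag}M\|_1\le\|M\|_1$.

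**Theorem 4.** *Let $K$ satisfy (5) with $1<p<2$, and let $D$ be a positive definite diagonal matrix. Put*
$$H(K,D)=\big\{\operatorname{diag}\big(\mathbb E\nabla^2\psi(Dg)\,D\big):\ \psi\text{ smooth},\ \nabla\psi(\mathbb R^n)\subset K\big\}.$$
*There is a set $J\subset\{1,\dots,n\}$ with $|J|\ge n/2$ and $\mathcal R(P_JH(K,D))\le C_p$.*

The bound does not depend on $D$, and this is what will make Theorem 1 independent of the number of summands. Write
$$\mathcal M=\{HD:\ H\text{ a symmetric matrix}\}.$$
We need cut-offs that preserve this space.

**Lemma 5.** *Let $Q\succeq0$.*

*(i) There are contractions $\Theta$ and $U=I-\Theta$ such that $D\Theta$ is symmetric and $\Theta(I+Q)\Theta^\top\preceq I$. Moreover, the $i$-th diagonal entries of $U^\top U$, $UU^\top$ and $\Theta Q\Theta^\top$ are at most $Q_{ii}$.*

*(ii) For every invertible $S$, there are contractions $\Theta,\Theta'$ such that $\Theta(S\mathcal M)\Theta'\subset S\mathcal M$, $\ \Theta(I+Q)\Theta^\top\preceq I$, and $\|I-\Theta\|_2^2=\|I-\Theta'\|_2^2\le\operatorname{tr}Q$.*

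**Proof.** (i) Let $Z=\int_0^\infty e^{-tD}Qe^{-tD}dt\succeq0$, so that $ZD+DZ=Q$. Put $\tilde Z=D^{1/2}ZD^{1/2}$ and
$$\Theta=(I+ZD)^{-1}=D^{-1/2}(I+\tilde Z)^{-1}D^{1/2}.$$
Then $D\Theta$ is symmetric. The inequality for $\Theta$ follows from $(I+ZD)(I+ZD)^\top\succeq I+Q$. Since $U=\Theta ZD=ZD\Theta$,
$$\Theta Q\Theta^\top+2UU^\top=U+U^\top=\Theta^\top Q\Theta+2U^\top U.$$
Thus $\|U\|\le1$. The diagonal bounds follow from these identities and
$$U_{ii}=\big(\tilde Z(I+\tilde Z)^{-1}\big)_{ii}\le\tilde Z_{ii}=Q_{ii}/2.$$

(ii) Write $(S^\top)^{-1}D=D'O$, with $D'$ positive definite and $O$ orthogonal. Then $S\mathcal M=\{H'D'O:H'\text{ symmetric}\}$. Apply (i) to $D'$ in its eigenbasis, and set $\Theta'=O^\top\Theta O$. We get $\Theta(H'D'O)\Theta'=\Theta H'\Theta^\top D'O\in S\mathcal M$. ∎

If $M=HD\in\mathcal M$ and the matrices $DV,DV'$ are symmetric, then $VMV'=VHV'^\top D$. Consequently,
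$$VMV\in\mathcal M,\qquad\operatorname{diag}(VMV')=\operatorname{diag}(V'MV). \tag{7}$$

Let $E_\tau$ be the diagonal matrix with entries $\epsilon_i\mathbf 1_{i\in\tau}$, and put $|V|_\tau=\max_{i\in\tau}(V^\top V)_{ii}^{1/2}$.

**Lemma 6.** *(i) For $r\ge2$,*
$$\mathbb E\|VE_\tau Y\|_r\le C_r\big(|V|_\tau\|Y\|+|Y^\top|_\tau\|V\|\big).$$

*(ii) Consider at most $e^{nk}$ triples $(V,\tau,Y)$, each satisfying $|V|_\tau\le a$, $\|Y\|\le1$ and $\|Y\|_2^2\le k$. Then $\mathbb E\max\|VE_\tau Y\|_2\le Ca\sqrt k$.*

**Proof.** Write $VE_\tau Y=\sum_{i\in\tau}\epsilon_iv_iy_i^\top$, where the $v_i$ are the columns of $V$ and the $y_i^\top$ are the rows of $Y$. The two square functions of this sum are bounded by $|V|_\tau^2Y^\top Y$ and $|Y^\top|_\tau^2VV^\top$. So (i) follows from the noncommutative Khintchine inequality [15].

In (ii), each norm has second moment at most $a^2k$. It is also a convex function of the signs, with Lipschitz constant $a/\sqrt n$ for the unnormalized Euclidean norm. Talagrand's concentration inequality [14] and the subgaussian maximal inequality finish the proof. ∎

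**Proof of Theorem 4.** Take $B$ and $\gamma$ from Lemma 4. By Markov's inequality there is a set $J$ with $|J|\ge n/2$ and
$$(B^{-2-2\gamma})_{ii}\le C,\qquad(B^{-2})_{ii}\le C\qquad(i\in J). \tag{8}$$
Put $\delta=(3\kappa-1)\gamma/36$. Let $0<\varepsilon<1/2$ be a small number, to be chosen in terms of $p$ alone.

The parameters $\sigma,s$ range over $1,2,4,\dots$. For the rest of the proof, $W_\sigma(f)$ refers to the set $BK$. Lemmas 2 and 4, with $q=2-\varepsilon$, together with Lemma 3(i), give
$$\operatorname{tr}W_\sigma(f)\le k(BK,\sigma)\le C\sigma^{-1+\varepsilon}. \tag{9}$$

*Step 1: from functions to matrices.* For $f\in BK$, define positive definite matrices $S_s=S_s(f)$ by
$$S_s^2=\sum_{\sigma<s}\sigma^{-1-2\varepsilon}(I-W_\sigma(f))+\sum_{\sigma\ge s}\sigma^{-1-2\varepsilon}I,$$
and let $S_\infty=\lim_sS_s$. Given $\psi$, consider the martingales
$$\Phi_t=\mathbb E\big(\nabla\psi(Dw_1)\mid w_t\big)\in K,\qquad M_t=\mathbb E\big(\nabla^2\psi(Dw_1)\mid w_t\big)D\in\mathcal M.$$
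Then $d\Phi_t=M_t\,dw_t$ and $\operatorname{diag}M_0=\mathbb E\int_0^1\operatorname{diag}M_t\,dt$. Applying Lemma 3(iii) to $B\Phi_t$ and using (9),
$$\mathbb E\int_0^1\|S_\infty(B\Phi_t)BM_t\|_2^2\,dt\le C\sum_\sigma\sigma^{-\varepsilon}\le C.$$
By homogeneity, it suffices to bound the Rademacher average of the vectors $P_J\operatorname{diag}M$, where $M\in\mathcal M$ and $\|S_\infty(f)BM\|_2\le1$ for some $f\in BK$.

*Step 2: decomposition into scales.* Fix such $M$ and $f$. For some large $s_0$ we have $\|S_{s_0}BM\|_2\le2$. Start with $M^{(s_0)}=M$. By descending induction we construct $M^{(s)}\in\mathcal M$ with $\|S_sBM^{(s)}\|_2\le2$.

Suppose that $M^{(2s)}$ is given. Put $Y=S_sBM^{(2s)}$ and $Q=S_sS_{2s}^{-2}S_s-I$. The matrix $Q$ is similar to $s^{-1-2\varepsilon}S_{2s}^{-2}W_s(f)$, so
$$0\preceq Q\preceq4I,\qquad\operatorname{tr}Q\le4\operatorname{tr}W_s(f).$$
Also $\|(I+Q)^{-1/2}Y\|_2\le2$. Apply Lemma 5(ii) with $S=S_sB$, and define $M^{(s)}\in\mathcal M$ by $S_sBM^{(s)}=\Theta Y\Theta'$. The required bound is preserved.

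The difference $M_s=M^{(2s)}-M^{(s)}$ satisfies
$$S_sBM_s=(I-\Theta)Y+\Theta Y(I-\Theta').$$
Hence $\|S_sBM_s\|_2\le C$ and $\|S_sBM_s\|_1\le Cs^{-1/2+\varepsilon}$. The definition of $S_s$ gives $\|S_s^{-1}\|\le s^{1/2+\varepsilon}$, and $\|(I-W_\sigma(f))S_s^{-1}\|\le\sigma^{1/2+\varepsilon}$ for $\sigma\le s$.

Write $a\lesssim b$ for $a\le C_{p,\varepsilon}\,s^{C_0\varepsilon}\,b$, with $C_0$ absolute. We have shown that $M_s$ belongs to the set $\mathcal M_s$ of all $M\in\mathcal M$ such that, for some $f\in BK$ and all $\sigma\le s$,
$$\|BM\|_1\lesssim1,\qquad\|BM\|_2\lesssim\sqrt s, \tag{10}$$
$$\|(I-W_\sigma(f))BM\|_1\lesssim\sqrt{\sigma/s},\qquad\|(I-W_\sigma(f))BM\|_2\lesssim\sqrt\sigma. \tag{11}$$
The last term of the decomposition is harmless, since $\|M^{(1)}\|_1\le\|B^{-1}\|_2\|BM^{(1)}\|_2\le C$.

Put $\Lambda=s^\delta$. It remains to prove that
$$\mathcal R(P_J\operatorname{diag}\mathcal M_s)\lesssim\Lambda^{-\gamma/8}, \tag{12}$$
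because this bound is summable over $s$ once $\varepsilon$ is small. For bounded $s$, (12) follows from $\|M\|_1\le\|B^{-1}\|_2\|BM\|_2$. We may therefore assume that $s$ is large.

*Step 3: nets and fixed cut-offs.* Let $1\le h\le\Lambda$, and choose $\sigma\in[s/h^2,2s/h^2)$. Let $\mathcal N_h$ consist of the matrices $W_\sigma(f')$, where $f'$ runs over a smallest $\sqrt s\,h^{-3}$-net in $BK$. By Lemma 4 and (9),
$$\log|\mathcal N_h|\lesssim nh^6/s,\qquad\operatorname{tr}W\lesssim h^2/s\quad(W\in\mathcal N_h). \tag{13}$$
By Lemma 3(ii), every $W_\sigma(f)$ is within $1/(h\sqrt s)$ of $\mathcal N_h$ in $\|\cdot\|_2$. So (10) and (11) show that for every $M\in\mathcal M_s$ there is $W\in\mathcal N_h$ with
$$\|(I-W)BM\|_1\lesssim1/h. \tag{14}$$
Let $r=1/\varepsilon$, with conjugate exponent $r'$. Since $\|\cdot\|_{r'}\le\|\cdot\|_1^{1-2\varepsilon}\|\cdot\|_2^{2\varepsilon}$, we also have
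$$\|BM\|_{r'}\lesssim1,\qquad\|(I-W)BM\|_{r'}\lesssim1/h. \tag{15}$$

For $\lambda\ge1$, apply Lemma 5(i) to $Q_\lambda=\lambda^{-1-\gamma}B^{-2-2\gamma}$, and call the resulting matrices $\Theta_\lambda,U_\lambda$. They do not depend on $M$, and $U_\lambda\to0$ as $\lambda\to\infty$. Note that
$$B^{-2}\preceq\lambda(I+Q_\lambda),\qquad U_\lambda Q_\lambda U_\lambda^\top\preceq2Q_\lambda+2\Theta_\lambda Q_\lambda\Theta_\lambda^\top.$$
Lemma 5(i) and (8) therefore give
$$\begin{aligned}\|\Theta_\lambda B^{-1}\|&\le\sqrt\lambda,&|U_\lambda|_J&\le C\lambda^{-(1+\gamma)/2},\\ |(\Theta_\lambda B^{-1})^\top|_J&\le C,&|(U_\lambda B^{-1})^\top|_J&\le C\lambda^{-\gamma/2}.\end{aligned} \tag{16}$$

*Step 4: the estimate outside a small set.* Put $\mu=\Lambda^{13}/s$. We claim that there is a set $\mathcal E\subset\mathbb R^n$ with $\mathcal R(\mathcal E)\lesssim\Lambda^{-\gamma/8}$ and the following property: for each $M\in\mathcal M_s$, the vector $P_J\operatorname{diag}M$ agrees with some element of $\mathcal E$ on all but at most $\mu n$ coordinates.

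Write $U=U_\Lambda$, $\Theta=\Theta_\Lambda$ and $M'=\Theta M\Theta$. By (7),
$$\operatorname{diag}M=\operatorname{diag}(UMU)+2\operatorname{diag}(\Theta MU)+\operatorname{diag}M'.$$
We treat the three terms in turn.

For the first term, (7) and telescoping over $\lambda=\Lambda,2\Lambda,4\Lambda,\dots$ give
$$\operatorname{tr}(E_JUMU)=\sum_\lambda\operatorname{tr}(R_\lambda BM),\qquad R_\lambda=(U_\lambda+U_{2\lambda})E_J(U_\lambda-U_{2\lambda})B^{-1}.$$
As $U_\lambda-U_{2\lambda}=\Theta_{2\lambda}-\Theta_\lambda$, Lemma 6(i) and (16) yield $\mathbb E\|R_\lambda\|_r\le C\lambda^{-\gamma/2}$. By (15), this term contributes $\lesssim\Lambda^{-\gamma/2}$ to the Rademacher average.

For the second term, $\operatorname{tr}(E_J\Theta MU)=\operatorname{tr}(RBM)$, where $R=UE_J\Theta B^{-1}$. By Lemma 6(i) and (16), $\mathbb E\|R\|_r\le C$. Lemma 6(ii), applied with $Y=\Lambda^{-1/2}\Theta B^{-1}W$, and (13) give
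$$\mathbb E\max_{W\in\mathcal N_h}\|RW\|_2\lesssim\Lambda^{-\gamma/2}h^3/\sqrt s.$$
Split $BM=WBM+(I-W)BM$, and use (10) and (15). The contribution is $\lesssim\Lambda^{-\gamma/2}h^3+1/h$, which is $\lesssim\Lambda^{-\gamma/8}$ for $h=\Lambda^{\gamma/8}$.

For the third term, take $W\in\mathcal N_\Lambda$ satisfying (14) with $h=\Lambda$, and put $Y=\Theta B^{-1}W$. Apply Lemma 5(i) to $Q=\Lambda YY^\top$, and call the resulting matrices $\Xi$ and $V=I-\Xi$. They depend on $M$ only through $W$. We have
$$\|V\|_2^2\le\operatorname{tr}Q\lesssim\Lambda^4/s,\qquad\|\Xi Y\|\le\Lambda^{-1/2},$$
and hence
$$\|\Xi M'\|_1\le\|\Xi Y\|\,\|BM\|_1+\sqrt\Lambda\,\|(I-W)BM\|_1\lesssim\Lambda^{-1/2}.$$
By (7), $\operatorname{diag}(M'-VM'V)=\operatorname{diag}(\Xi M'(I+V))$. This vector therefore has $\|\cdot\|_1$-norm $\lesssim\Lambda^{-1/2}$.

Finally, let $\tau=\{i:(V^\top V)_{ii}>\Lambda^{-8}\}$. Then $|\tau|/n\lesssim\Lambda^{12}/s$, so $|\tau|\le\mu n$ when $\varepsilon$ is small and $s$ is large. By Lemma 6(ii) and (13),
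$$\mathbb E\max_{W\in\mathcal N_\Lambda}\|VE_{J\setminus\tau}V\|_2\lesssim\Lambda^{-1}/\sqrt s.$$
Since $\|M'\|_2\lesssim\sqrt{\Lambda s}$, the vectors $P_{J\setminus\tau}\operatorname{diag}(VM'V)$ contribute $\lesssim\Lambda^{-1/2}$. The only part left is supported on $\tau$, and the claim follows.

*Step 5: small sets carry little of the diagonal.* We show that there is a number $0<\eta\lesssim\Lambda^{-1/2}$ such that
$$\|P_\tau\operatorname{diag}M\|_1\le\eta\qquad\text{for all }M\in\mathcal M_s,\ \tau\subset J,\ |\tau|\le2\mu n. \tag{17}$$
Put $Y=P_\tau B^{-1}$, so that $\|Y\|_2^2\le C\mu$ by (8). Choose $\sigma\in[s\Lambda^{-14},2s\Lambda^{-14})$, and let $W=W_\sigma(f)$ be as in (11). Then
$$\|P_\tau\operatorname{diag}M\|_1\le\|YBM\|_1\lesssim\sqrt s\,\|YW\|_2+\sqrt{\mu\sigma},$$
and $\mu\sigma\le2/\Lambda$.

To estimate $YW$, let $\lambda=\Lambda^{14/\gamma}$ and $Z=(\lambda I+YY^\top)^{-1/2}Y$. This is a contraction, and $ZBK$ is the image of $P_\tau K$ under a contraction. By Lemma 3(i) and (6),
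$$\operatorname{tr}(ZWZ^\top)\le C\mu^\kappa\sigma^{-2\kappa}.$$
The matrix $Y^\top Y-\lambda Z^\top Z$ is positive semidefinite. Since $x^2/(\lambda+x)\le\lambda^{-\gamma}x^{1+\gamma}$ for $x\ge0$, its trace is at most
$$\lambda^{-\gamma}\operatorname{tr}\big((P_\tau B^{-2}P_\tau)^{1+\gamma}\big)\le\lambda^{-\gamma}\operatorname{tr}(P_\tau B^{-2-2\gamma})\le C\lambda^{-\gamma}\mu.$$
Here we used Jensen's trace inequality and (8). Therefore
$$s\|YW\|_2^2\le s\operatorname{tr}(Y^\top YW)\le Cs^{1-3\kappa}\Lambda^{14/\gamma+41\kappa}+C\Lambda^{-1}\le C\Lambda^{-1},$$
by the choice of $\delta$. This proves (17).

*Step 6: conclusion.* If $\mu n<1$, Step 4 already gives (12). Otherwise, let $\chi$ truncate each coordinate to $[-\eta/\mu,\eta/\mu]$. Take $y\in P_J\operatorname{diag}\mathcal M_s$, and let $e\in\mathcal E$ be the vector given by Step 4.

By (17), fewer than $\lceil\mu n\rceil$ coordinates of $y$ exceed $\eta/\mu$ in absolute value. Another application of (17) gives $\|y-\chi(y)\|_1\le\eta$. Also $\|\chi(y)-\chi(e)\|_1\le2\eta$, because $y$ and $e$ differ in at most $\mu n$ places. The contraction principle [14, Theorem 4.12] now gives
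$$\mathcal R(P_J\operatorname{diag}\mathcal M_s)\le3\eta+2\mathcal R(\mathcal E).$$
This proves (12), and hence the theorem. ∎

We now return to the normed space $X$. From here to the end of Section 4 we assume that
$$v(t)\le t^{-p}\ \text{ for all }t>0,\qquad1<p<2,\qquad\alpha=1-1/p\in(0,\tfrac12). \tag{18}$$
Let $\mathcal L$ be the class of smooth $1$-Lipschitz functions on $X$. It is closed under translations and under averages of translates. We write $\partial_x$ for the derivative along $x$, and $\|x\|_T$ for the gauge of $T$. For $x_1,\dots,x_n\in T$ and $b_1,\dots,b_n>0$, put
$$H(x,b)=\Big\{\Big(b_i\,\mathbb E\,\partial_{x_i}^2\phi\Big(\sum_jb_jg_jx_j\Big)\Big)_{i\le n}:\ \phi\in\mathcal L\Big\}.$$

**Corollary 1.** *Assume (18), and let $\eta_1,\dots,\eta_n$ be independent and centered. Then*
$$\mathbb E\sup_{h\in H(x,b)}\Big|\sum_i\eta_ih_i\Big|\le C\int_0^\infty\Big(\sum_i\mathbb P(|\eta_i|>u)\Big)^\alpha du. \tag{19}$$
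*If $|\eta_i|\le1$ for all $i$, the left side is also at most $C(\sum_i\|x_i\|_T)^\alpha$.*

**Proof.** Fix $p'=(1+p)/2$. By Lemma 1, the set $cn^{1/p}K(x)$ satisfies (5) with exponent $p'$. The gradient of $y\mapsto\phi(\sum y_ix_i)$ lies in $K(x)$. Theorem 4 therefore gives a set $J$ with $|J|\ge n/2$ and $\mathbb E\sup_h|\sum_{i\in J}\epsilon_ih_i|\le Cn^\alpha$.

Integrating out the gaussian variables outside a set $\tau$ shows that $P_\tau H(x,b)\subset H((x_i)_{i\in\tau},(b_i)_{i\in\tau})$. We can thus repeat the argument on the remaining coordinates and sum a geometric series. For every $\tau$ this gives
$$\mathbb E\sup_h\Big|\sum_{i\in\tau}\epsilon_ih_i\Big|\le C|\tau|^\alpha.$$
To get (19), symmetrize, write $|\eta_i|=\int_0^\infty\mathbf 1_{|\eta_i|>u}\,du$, and use Jensen's inequality.

For the last statement, discard zero vectors and write $x_i=a_ix_i'$ with $a_i=\|x_i\|_T$. The elements of $H(x,b)$ are the vectors $(a_ih_i)$ with $h\in H(x',(a_ib_i))$. Apply (19) to the variables $a_i\eta_i$. The sum of probabilities is at most $u^{-1}\sum a_i$, and it vanishes for $u\ge1$. ∎

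## 4 Poisson sums

For a finite measure $\mu$ on $T$, let $|\mu|$ be its total mass and put $A_\mu=\int xx^\top d\mu$. Let $G_\mu$ be the centered gaussian vector with covariance $A_\mu$. If $\mu$ has finite support, put
$$Z_\m=\sum_x(N_x-\mu(x))\,x,$$
where the $N_x$ are independent Poisson variables with means $\mu(x)$; we denote this vector by $Z_\mu$. In sums of such vectors, the terms are independent. By Kantorovich duality, $\mathcal W$ can be estimated using test functions from $\mathcal L$.

**Theorem 5.** *Assume (18). For every finitely supported measure $\mu$ on $T$,*
$$\mathcal W(Z_\mu,G_\mu)\le C_pd^\alpha.$$

We first prove a bound in terms of the total mass. It will be applied to a part of $\mu$ of mass at most $d$, to create an initial gaussian component.

**Lemma 7.** *Under the same assumptions, $\mathcal W(Z_\mu,G_\mu)\le C|\mu|^\alpha$.*

**Proof.** Fix finitely many $z_i\in T$, and let the $u_i$ be independent and uniform on $[-1,1]$. We claim that
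$$\mathbb E_\epsilon\,\mathcal W\Big(\sum\sqrt{1+\epsilon_i}\,g_iz_i,\sum g_iz_i\Big)+\mathcal W\Big(\sum u_iz_i,\tfrac1{\sqrt3}\sum g_iz_i\Big)\le C\Big(\sum\|z_i\|_T\Big)^\alpha, \tag{20}$$
where the first distance is computed with the signs fixed.

For the first term, use the path $Y_\theta=\sum\sqrt{1+\theta\epsilon_i}\,g_iz_i$. For the second, use $Y_\theta=\sum\big(\sqrt\theta\,u_i+\sqrt{(1-\theta)/3}\,g_i\big)z_i$. In both cases, integration by parts gives
$$\frac d{d\theta}\mathbb E\phi(Y_\theta)=\frac12\,\mathbb E\sum_i\eta_i\,\partial_{z_i}^2\phi(Y_\theta).$$
Here $\eta_i=\epsilon_i$ in the first case, and $\eta_i=(1-u_i^2)/2-1/3$ in the second.

Both paths contain an independent component $b\sum g_iz_i$ with $b=\sqrt{(1-\theta)/3}$. Conditionally on the signs or on the $u_i$, the vector $(b\,\mathbb E\partial_{z_i}^2\phi(Y_\theta))_i$ thus belongs to $H(z,(b,\dots,b))$. Corollary 1 and the integrability of $(1-\theta)^{-1/2}$ prove (20).

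Next, let $\Pi$ be a Poisson point process on $T$ with finite intensity $\rho$, and put $m=\int\|z\|_T\,d\rho$. Points are counted with multiplicity. Then
$$\mathbb E_\Pi\,\mathcal W\Big(\sum_{z\in\Pi}u_zz,\ \tfrac1{\sqrt3}G_\rho\Big)\le Cm^\alpha, \tag{21}$$
where the distance is computed with $\Pi$ fixed. Indeed, by (20) we may replace $u_z$ with $g_z/\sqrt3$. Take Poisson processes $\Pi=\Pi_0\subset\Pi_1\subset\cdots$ with intensities $2^l\rho$, each obtained from the next by keeping every point with probability $1/2$. By (20) and Jensen's inequality, the conditional laws of $2^{-l/2}\sum_{z\in\Pi_l}g_zz$ for consecutive values of $l$ are at mean distance at most $C2^{-l/2}(2^lm)^\alpha$. These bounds are summable because $\alpha<1/2$. The covariances tend to $A_\rho$ by the law of large numbers, and (21) follows.

A random sign can be built from independent uniform variables $u_0,u_1,\dots$. Put
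$$y_0=0,\qquad a_r=1-|y_r|,\qquad y_{r+1}=y_r+a_ru_r.$$
This is a martingale in $[-1,1]$, and $a_{r+1}\le a_r(1\mp u_r)$, with the sign determined by $y_r$. Since $\mathbb E\sqrt{1-u_r}=2\sqrt2/3<0.95$, we get $\mathbb Ea_r\le\mathbb E\sqrt{a_r}\le0.95^r$. Hence $\sum_ra_ru_r$ is a symmetric random sign.

Now take nested processes $\Pi_j$ with intensities $2^j\mu$. For $z\in\Pi_j$, let $\epsilon_{j,z}=1$ if $z$ is kept in $\Pi_{j-1}$, and $\epsilon_{j,z}=-1$ otherwise. Generate these signs as above. Telescoping gives, in $L_2$,
$$Z_\mu=\sum_{j\ge1}2^{-j}\sum_{z\in\Pi_j}\epsilon_{j,z}z=\sum_{j\ge1}\sum_{r\ge0}\zeta_{j,r},\qquad\zeta_{j,r}=2^{-j}\sum_{z\in\Pi_j}u_{j,r,z}\,a_{j,r,z}\,z.$$
Ordered by decreasing $j$ and then by increasing $r$, any finite collection of the $\zeta_{j,r}$ is a martingale difference sequence. The points $a_{j,r,z}z$ form a Poisson process that is determined by the past and has $m\le2^j0.95^r|\mu|$.

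Replace the differences, starting from the last one, with independent gaussian vectors of the same unconditional covariances. By (21), the total cost is at most
$$C\sum_{j,r}2^{-j}\big(2^j0.95^r|\mu|\big)^\alpha\le C|\mu|^\alpha.$$
The covariances add up to $A_\mu$ by orthogonality, so passing to the limit proves the lemma. ∎

For a positive definite covariance $A$, write $|x|_A^2=x^\top A^{-1}x$. Once a gaussian component is present, we can use the following estimate.

**Lemma 8.** *Assume (18). Let $G$ be centered gaussian with positive definite covariance $A$. Let $\rho$ be a finitely supported measure on $T$ such that $A_\rho\preceq A$, and $|x|_A^2\le\ell\le2$ on the support of $\rho$. Then, for $\phi\in\mathcal L$, $k\in\{3,4\}$ and $0\le s\le2$,*
$$\Big|\int\mathbb E\,\partial_x^k\phi(G+sx)\,d\rho(x)\Big|\le C\ell^{(k-3)/2}\Big(\int|x|_A^2\,d\rho\Big)^\alpha.$$

**Proof.** We use the following consequence of [16, Corollary 1.5]. If vectors $y_i$ of Euclidean norm at most $r^{-1/2}$ satisfy $\sum y_iy_i^\top\preceq I$, then they can be partitioned into $r$ sets, on each of which $\sum y_iy_i^\top\preceq(4/r)I$.

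Discard the origin. By rounding the masses down and then letting $r\to\infty$, we may assume that
$$\rho=\frac1r\sum_{i\le m}|x_i|_A^{-2}\delta_{x_i},$$
with repetitions allowed. Apply the partition theorem to $y_i=r^{-1/2}A^{-1/2}x_i/|x_i|_A$, and put $b_i=1/(\sqrt8\,|x_i|_A)$. Every part $\tau$ satisfies $2\sum_{i\in\tau}b_i^2x_ix_i^\top\preceq A$. So we can write
$$G=\sum_{i\in\tau}b_i(g_i+g_i')x_i+G'',$$
with independent gaussian terms.

A shift and integration by parts in the variable $g_i'$ give
$$b_i^2\,\mathbb E\,\partial_{x_i}^k\phi(G+sx_i)=\mathbb E\,\eta_ih_i,\qquad h_i=b_i\,\mathbb E\big(\partial_{x_i}^2\phi(G)\mid g'\big),$$
where
$$\eta_i=b_i^{3-k}\,\mathrm{He}_{k-2}(g_i'-c_i)\,e^{c_ig_i'-c_i^2/2},\qquad c_i=s/b_i,$$
with $\mathrm{He}_1(y)=y$ and $\mathrm{He}_2(y)=y^2-1$.

The vector $h$ belongs to $H((x_i)_{i\in\tau},(b_i)_{i\in\tau})$, and the $\eta_i$ are independent and centered. Since $1/b_i\le\sqrt{8\ell}\le4$, their $L_{2/\alpha}$ norms are at most $C\ell^{(k-3)/2}$. By (19) and Markov's inequality,
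$$\Big|\mathbb E\sum_{i\in\tau}\eta_ih_i\Big|\le C\ell^{(k-3)/2}|\tau|^\alpha.$$
The integral in the lemma is $8/r$ times the sum of these expectations over the $r$ parts. By concavity it is at most $C\ell^{(k-3)/2}(m/r)^\alpha$, and $m/r=\int|x|_A^2\,d\rho$. ∎

**Proof of Theorem 5.** We may assume that the support of $\mu$ spans $X$ and does not contain $0$. For $r=0,1,\dots$, let $\rho_r$ maximize
$$\log\det A_\rho-2^{-r}|\rho|\qquad\text{over }0\le\rho\le\mu.$$
The derivative with respect to $\rho(x)$ is $|x|_{A_\rho}^2-2^{-r}$. At the maximum it is nonnegative wherever $\rho_r(x)>0$, and nonpositive wherever $\rho_r(x)<\mu(x)$. As $\int|x|_{A_\rho}^2\,d\rho=d$, it follows that $|\rho_r|\le2^rd$.

Put $\nu_r=\max_{j\le r}\rho_j$. Then $|\nu_0|\le d$ and $|\nu_{r+1}-\nu_r|\le2^{r+1}d$. Moreover,
$$|x|_{A_{\nu_r}}^2\le2^{-r}\qquad\text{on the support of }\mu-\nu_r. \tag{22}$$
Since $|x|_{A_{\nu_r}}\ge|x|_{A_\mu}>0$, we have $\nu_r=\mu$ for large $r$.

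For $\nu_0\le\nu\le\mu$, define
$$Y(\nu)=Z_{\mu-\nu}+G_{(\nu+\nu_0)/2}+2Z_{(\nu-\nu_0)/8}.$$
The first three moments of $Y(\nu)$ do not depend on $\nu$. Lemma 7, applied to $\nu_0$, gives $\mathcal W(Z_\mu,Y(\nu_0))\le Cd^\alpha$.

Fix $r$. Put $\rho=\nu_{r+1}-\nu_r$ and $Y_\theta=Y(\nu_r+\theta\rho)$, and write $L_x\phi=\phi(\cdot+x)-\phi-\partial_x\phi$. Then
$$\frac d{d\theta}\mathbb E\phi(Y_\theta)=\int\mathbb E\Big(-L_x\phi+\frac14\partial_x^2\phi+\frac18L_{2x}\phi\Big)(Y_\theta)\,d\rho(x).$$
In Taylor's formula, the terms of order two and three cancel. The remainder is an integral of $\partial_x^4\phi(Y_\theta+sx)$ over $0\le s\le2$ against a fixed bounded weight.

The vector $Y_\theta$ has an independent gaussian component with covariance $A=\frac12A_{\nu_r+\theta\rho}$. Condition on the other components, and apply Lemma 8 to the measure $\theta\rho/2$. By (22) we may take $\ell=2^{1-r}$, and $\int|x|_A^2\,d(\theta\rho/2)\le2\theta d$. Hence
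$$\Big|\frac d{d\theta}\mathbb E\phi(Y_\theta)\Big|\le C\,2^{-r/2}\,\theta^{\alpha-1}d^\alpha.$$
Integrating in $\theta$ and summing over $r$, we get $\mathcal W(Y(\nu_0),Y(\mu))\le Cd^\alpha$.

It remains to remove the third moment. Put $\rho=\mu-\nu_0$, and join $Y(\mu)$ to $G_\mu$ by the path
$$G_{(\mu+\nu_0+\theta\rho)/2}+2Z_{(1-\theta)\rho/8},\qquad0\le\theta\le1.$$
The integrand in the derivative is now $\frac14\partial_x^2\phi-\frac18L_{2x}\phi$, which is a Taylor remainder of order three. Apply Lemma 8 with $k=3$, $A=\frac12A_\mu$, $\ell=2$ and the measure $\rho/2$. Since $\int|x|_A^2\,d(\rho/2)\le d$, the derivative is at most $Cd^\alpha$. ∎

## 5 The central limit theorem

**Proof of Theorem 1.** The lower bound is the lattice argument of [28]. Let $x_1,\dots,x_k$ satisfy (1). They are linearly independent, so $k\le d$. Let $\xi_1$ be uniform on $\{\pm x_1,\dots,\pm x_k\}$. The sum $\xi_1+\dots+\xi_n$ has integer coefficients in the basis $(x_i)$, whereas $\sqrt n\,G=\sqrt{n/k}\sum g_ix_i$. For $n\ge k$, every coupling therefore has mean error at least
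$$t\sum_{i\le k}\mathbb E\operatorname{dist}\big(\sqrt{n/k}\,g_i,\mathbb Z\big)\ge ctk.$$

We turn to the upper bound. Since $v(t)\le d$, the supremum on the right of (2) is nondecreasing in $p$, so we may take $p<2$. After rescaling $T$, we may assume (18), and we have to prove that
$$\Delta_n:=\mathcal W(S_n,\sqrt n\,G)\le Cd^\alpha,\qquad S_n=\xi_1+\dots+\xi_n.$$
Approximating $\xi_1$ by conditional expectations, we may also assume that it takes finitely many values.

By (18), $\|x\|\le1$ on $T$. For $x_1,\dots,x_m\in T$, the bound on gaussian averages in [18, Theorem 7] gives
$$\mathbb E\Big\|\sum_{i\le m}g_ix_i\Big\|\le C\sqrt m\int_0^1\sqrt{v(ct)}\,\log(2/t)\,dt\le C\sqrt m.$$
Taking $x_i=\xi_i$ and letting $m\to\infty$, we obtain $\mathbb E\|G\|\le C$. In particular, $\Delta_m\le Cm$ for all $m$.

We will apply Theorem 5 to $T\times[-1,1]$ in the space $X\oplus_\infty\mathbb R$. To check its hypothesis, suppose that $k$ points $(x_i,y_i)$ of this set satisfy (1). Then $t\le1$. Order the points by $y_i$, and group consecutive points into disjoint pairs. At most $2/t$ pairs have $|y_i-y_j|\ge t$. For the other pairs, the vectors $(x_i-x_j)/2\in T$ satisfy (1). Thus
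$$k\le2v(t)+4/t+1\le7t^{-p},$$
and (18) holds after rescaling by a constant.

Let $n$ exceed a large absolute constant $n_0$. Put $\lambda=n-n^{2/3}$ and $m_0=\lceil2n^{2/3}\rceil$, and let $N$ be an independent Poisson variable with mean $\lambda$. For $\phi\in\mathcal L$ and integers $0\le m\le m_0$, define
$$\Psi(y,m)=\mathbb E\phi(y+S_m).$$
Extend $\Psi$ to real $m$ by linear interpolation, keeping it constant in $m$ beyond the endpoints. The extension is $1$-Lipschitz in each variable. Conditioning on $N$ and using its fourth central moment,
$$|\mathbb E\phi(S_n)-\mathbb E\Psi(S_N,n-N)|\le\mathbb E|N-\lambda|\mathbf 1_{|N-\lambda|>n^{2/3}}\le4.$$

The vector $(S_N,N-\lambda)$ has the law of $Z_\mu$, where $\mu$ is $\lambda$ times the law of $(\xi_1,1)$. As $\xi_1$ is centered, the corresponding gaussian vector is $\sqrt\lambda\,(G,g_0)$, where $g_0$ is standard and independent of $G$. By Theorem 5,
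$$\mathbb E\phi(S_n)=\mathbb E\Psi\big(\sqrt\lambda\,G,\ n^{2/3}-\sqrt\lambda\,g_0\big)+O(d^\alpha)=\mathbb E\phi\big(\sqrt\lambda\,G+S_{N'}\big)+O(d^\alpha).$$
Here $N'$ is a random integer in $[0,m_0]$, independent of $G$ and of the $\xi_i$, with $\mathbb E|N'-n^{2/3}|\le\sqrt n+1$.

Given $N'=m$, replacing $S_m$ with an independent copy of $\sqrt m\,G$ costs at most $\Delta_m$. It also costs at most $Cmd/n$. To see this, let $A$ be the covariance of $G$, restricted to its range, and put $u=\mathbb E\phi(\cdot+\sqrt\lambda\,G)$. Two integrations by parts give
$$|\partial_x^3u|\le2\|x\|\,|x|_A^2/\lambda.$$
The mean of the right side is at most $Cd/n$, both for $x=\xi_1$ and for $x=G$. Now replace the $m$ summands one at a time.

Finally, replacing $\sqrt{\lambda+N'}\,G$ with $\sqrt n\,G$ costs at most $2\,\mathbb E\|G\|\le C$. We have proved that
$$\Delta_n\le Cd^\alpha+\max_{m\le3n^{2/3}}\min(\Delta_m,\,Cmd/n)\qquad(n>n_0). \tag{23}$$

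If $n\ge d^3$, the second term in the minimum is bounded, and we are done. If $n<d^3$, iterate (23), noting that $3n^{2/3}\le n^{3/4}$ for $n>n_0$. After a number of steps depending only on $\alpha$, we reach $m\le\max(n_0,d^\alpha)$. For these $m$ we have $\Delta_m\le Cm\le Cd^\alpha$. ∎

**Proof of Theorem 2.** Passing from $T$ to $T\cap E$ does not increase $v(t)$. The upper bound is therefore (2) with $p=1/(1-\alpha)$. If $k$ vectors of $T$ satisfy (1), the lower bound in (2), applied to their span, gives $k^{-\alpha}\beta_k\ge ctk^{1-\alpha}$. ∎

## 6 Application: classical spaces

In examples, the combinatorial dimension can be bounded by any partial coloring theorem.

**Corollary 2.** *Let $\dim X=d$ and $0<\alpha<1$. Suppose that for all $k\le d$ and all $x_1,\dots,x_k\in T$ there is $a\in\mathbb R^k$ with*
$$\sum_i|a_i|\ge k/2,\qquad\Big\|\sum_ia_ix_i\Big\|\le L\,(k/d)^\alpha.$$
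*Then $\beta(T,X)\le C_\alpha L$.*

**Proof.** For $k=v(t)\ge1$, inequality (1) gives $tk\le2L(k/d)^\alpha$. Equivalently, $dt(k/d)^{1-\alpha}\le2L$. Apply (2) with $p=1/(1-\alpha)$. ∎

**Proof of Theorem 3.** For $1\le q\le2$, random signs balance any $k$ vectors of $B_q^d$ to within $k^{1/q}$. Corollary 2 with $\alpha=1/3$ gives the upper bound. The unit vector basis satisfies (1) with $t=d^{1/q-1}$, which gives the lower bound.

For $q\ge2$ we use a theorem of Reis and Rothvoss [23], whose case $r=q=\infty$ is due to Spencer [26]. If $2\le r\le q\le\infty$, $k\le d$ and $x_1,\dots,x_k\in B_r^d$, then some $a\in[-1,1]^k$, with at least half of its coordinates equal to $\pm1$, satisfies
$$\Big\|\sum_ia_ix_i\Big\|_{\ell_q}\le C\,k^{1/2-1/r+1/q}\sqrt{\log(2d/k)}. \tag{24}$$
For $r=q$, the right side is at most $C\sqrt d\,(k/d)^{1/3}$, and Corollary 2 gives $\beta\le C\sqrt d$.

Conversely, let $k$ be the largest power of $2$ not exceeding $d$. Multiply the rows of a $k\times k$ Hadamard matrix by $k^{-1/r}$. These vectors lie in $B_r^d$. By orthogonality and Hölder's inequality, they satisfy (1) in $\ell_q^d$ with $t=k^{-1/2-1/r+1/q}$. For $r=q$ this gives $\beta\ge c\sqrt d$.

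For matrices, Dadush, Jiang and Reis [10] proved that any $k\le m^2$ symmetric $m\times m$ contractions have a signed sum of operator norm at most $C\sqrt{k\log(2m^2/k)}$. This is their block-diagonal theorem with a single block. It extends to arbitrary real contractions by the usual symmetric dilation to order $2m$. Corollary 2, with $d=m^2$ and $\alpha=1/3$, gives $\beta\le Cm$.

For the lower bound, we may assume that $m$ is a power of $2$. Take the $m^2$ tensor products of the matrices
$$\begin{pmatrix}1&0\\0&\pm1\end{pmatrix},\qquad\begin{pmatrix}0&1\\\pm1&0\end{pmatrix}.$$
They are orthogonal matrices, and they are orthonormal for the normalized trace. Hence they satisfy (1) with $t=1/m$, and $\beta\ge cm$. ∎

The same argument, with (24) for $r<q$, shows that
$$\beta(B_r^d,\ell_q^d)\asymp d^{1/2-1/r+1/q}\qquad\text{for }2\le r\le q\le\infty,\ (r,q)\ne(2,\infty),$$
with constants depending on $r$ and $q$.

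**Remark.** The restriction $p>1$ in Theorem 1 is necessary. Take $T=B_1^d$ and $X=\ell_\infty^d$. The Beck–Fiala theorem [2] gives $t\,v(t)\le2$ for all $t$. Now let $n=d$, and let $\xi_1$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. The standard occupancy estimate gives $\mathbb E\|S_d\|_\infty\ge c\log d/\log\log d$ for large $d$, whereas $\mathbb E\|\sqrt d\,G\|_\infty\le\sqrt{2\log(2d)}$. Thus $\beta(B_1^d,\ell_\infty^d)\to\infty$.
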